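\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\md}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\wt}{\widetilde}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact Integrability Tests for BSDEs with Power-Type Discount Rates and Arbitrary Random Terminal Times}
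\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how large the terminal value of a scalar BSDE with a time-dependent discount rate $\rho$ may be when nothing is assumed about its random terminal time. The generator is Lipschitz, with constant $L$ in $z$, is nonincreasing in $y$, and satisfies a deterministic bound at the origin. Huang and Wei solved this equation for bounded terminal values and $\rho\ges\rho_0>0$. We call a law on $[0,\infty)$ admissible if every such equation whose terminal value has that law has a solution bounded from below. For every continuous nonintegrable rate $\rho\ges0$, we find the critical quantiles for admissibility up to logarithmic factors. If moreover $\rho(t)=\rho_\infty+\kappa t^{-\beta}$ for large $t$, we give a necessary and sufficient series test, and a linear counterexample for every law that fails it. The test changes form at $\beta=1/2$. For $\kappa\ne0$ and $0<\beta\les1/2$, no Orlicz moment condition is equivalent to it. For the hyperbolic rate $\kappa/(1+t)$, it says that $\xi^{1/\kappa}$ has an exponential moment. Finally, constant discounting appears as a special case, with the exact condition $\xi\in L^{1+L^2/(2\rho_0)}$.
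\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs), introduced by Pardoux and Peng \cite{PP}, describe the recursive payoffs of stochastic control problems and differential games. When the problem ends at an unbounded stopping time $\tau$, two effects compete. The dependence of the generator on $z$ acts as a change of drift, which over a long period can give a large weight to a rare event. Discounting penalizes the time that this takes. Their balance decides how heavy a tail the terminal value $\xi$ may have.

On a fixed interval $[0,T]$ the threshold is known. If $L$ is the Lipschitz constant in $z$, Hu and Tang \cite{HT} proved existence when $|\xi|\exp\big(\lambda\sqrt{2\log(1+|\xi|)}\big)$ is integrable for some $\lambda>L\sqrt T$, and gave a counterexample below this value. Fan and Hu \cite{FH} settled the critical case.

For unbounded terminal times there are two kinds of results. The first imposes a joint integrability condition on $\tau$ and $\xi$; see Darling and Pardoux \cite{DP} and Briand et al.\ \cite{BDHPS}. Lin, Ren, Touzi and Yang \cite{LRTY} state such a condition under all changes of drift bounded by $L$. Weighted theories with random coefficients were developed by Li and Fan \cite{LF} and by Zhang, Li, Hu and Fan \cite{ZLHF}. For a discount rate $\rho(\cdot)$ and a finite $\tau$, the recent scalar result of Zhang, Zhu and Fan \cite{ZZF} asks that
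$$
\E\Big[\exp\Big(\frac{\lambda rL^2\tau}{2(r-1)}-r\int_0^\tau\rho(t)\,\md t\Big)|\xi|^r\Big]<\infty
\quad\text{for some }r,\lambda>1.
$$
If $\rho\ges\rho_0>0$, this follows from a moment of any order $r>1+L^2/(2\rho_0)$. If $\rho(t)\to0$, the weight grows exponentially in $\tau$.

Results of the second kind assume nothing about $\tau$ but require $\xi$ to be bounded. They go back to Briand and Hu \cite{BH98} and Royer \cite{Royer}. Huang and Wei \cite[Lemma 2.3]{HW} extended them to a time-dependent rate $\rho(t)\ges\rho_0>0$, as the basis of their theory of non-autonomous recursive games. Luo, Wei and Wen \cite{LWW} then treated such games without discounting, under time-integrability conditions on the Lipschitz coefficients which exclude a constant $L$.

We determine how far the boundedness of $\xi$ in \cite{HW} can be relaxed while $\tau$ remains arbitrary. We also allow the rate to decay to zero, provided that it is not integrable. The basic quantity is
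$$
\psi(n)=\min_{t\ges0}\Big\{\int_0^t\rho(s)\,\md s+\frac12\big(\sqrt{2n}-L\sqrt t\big)^2\Big\}.
$$
Let $a_n$ be the upper $e^{-n}$-quantile of $\xi\ges0$, divided by $e^{\psi(n)}$. We ask for a solution bounded from below, whatever the terminal time and the generator. For every rate as above, $\sum na_n<\infty$ is sufficient and $a_n=O(\sqrt n)$ is necessary.

Our main result, Theorem \ref{main}, closes this gap when $\rho(t)=\rho_\infty+\kappa t^{-\beta}$ for large $t$. This family contains exponential, hyperbolic and stretched exponential discounting. Let $p=1+L^2/(2\rho_\infty)\in(1,\infty]$. For constant rates and for $\beta>1/2$, the exact condition is $(a_n)\in\ell^p$. For $\kappa\neq0$ and $0<\beta<1/2$, the $\ell^p$-norms of $(a_n)$ over blocks of length about $n^{1/2+\beta}$ must be summable. At $\beta=1/2$ there is an intermediate test whose form depends on $|\kappa|/L$. For growing rates the condition is $(a_n)\in\ell^1$. All four regimes occur under the assumption $\rho\ges\rho_0$ of \cite{HW}.

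The threshold $1/2$ has a statistical explanation. The most costly event of probability $e^{-n}$ is reached along paths with a particular drift $\theta_n$, at a time of order $n$. For $\beta>0$, the drifts $\theta_n$ and $\theta_{2n}$ differ by about $n^{-\beta}$, so they can be told apart in that time when $\beta<1/2$. A single stopping time can then identify the drift and be nearly the worst possible on infinitely many scales at once. When $\beta>1/2$, it has to divide its probability among the scales.

Several ingredients are borrowed. The construction of solutions uses the truncation and linearization of \cite{BH98,Royer,HW}, the localization of \cite{BH06}, and an $L^1$ analogue of the norms of \cite{LRTY}. Nonexistence is deduced from an infinite expectation after a change of measure, as in \cite{HT}. Estimating boundary crossings by likelihood ratios is classical \cite{RS}, and sequential tests with time-dependent rewards are studied in \cite{CWAR}. The use of Gebelein's inequality to decouple Gaussian events follows \cite{BC}. For a constant rate, the laws of the relevant stopped process are known from the embedding theorem of Grandits and Falkner \cite{GF}; see also \cite{CS}. That case is therefore close to known results. To our knowledge, the tests for nonconstant rates and the transition at $\beta=1/2$ are new. We do not consider the HJBI equations of \cite{HW}.

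Section 2 reduces solvability to a stopping problem and treats general rates. Section 3 proves the exact test, shows when it cannot be written as an Orlicz condition, and ends with hyperbolic and constant discounting.

\section{BSDEs with Unbounded Terminal Values and General Discount Rates}

Let $B$ be a $d$-dimensional Brownian motion, $d\ges1$, with augmented natural filtration $\mathbb F=\{\cF_t\}_{t\ges0}$. We use the following notation.
\begin{itemize}
\item For a law $\mu$ on $[0,\infty)$ and $0<u<1$, put $\mu^*(u)=\inf\{y\ges0:\mu((y,\infty))\les u\}$. If $\zeta$ has law $\mu$, we write $\zeta^*=\mu^*$.
\item For a progressively measurable $\gamma$ with $|\gamma|\les L$, put $M^\gamma_t=\exp\big(\int_0^t\gamma_s\,\md B_s-\frac12\int_0^t|\gamma_s|^2\md s\big)$.
\item For a real Brownian motion $W$, put $\cE^\theta_t=\exp(\theta W_t-\theta^2t/2)$. The measure $\PP^\theta$ has density process $\cE^\theta$ and is used only on finite time intervals.
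\item $\overline{\mathcal N}$ is the standard normal tail function. The positive constants $c,C$ may change from line to line.
\end{itemize}
The Hardy--Littlewood inequality states that $\E[\zeta_1\zeta_2]\les\int_0^1\zeta_1^*\zeta_2^*\,\md u$. Also, from $\zeta$ and an independent uniform variable one can construct a uniform variable $U$ on $(0,1)$ with $\zeta=\zeta^*(U)$.

Given a stopping time $\tau\les\infty$ and an $\cF_\tau$-measurable $\xi$, we consider the equation of \cite{HW}:
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&Y_{t\wedge\tau}=Y_{T\wedge\tau}+\int_{t\wedge\tau}^{T\wedge\tau}\big(f(s,\rho(s)Y_s,Z_s)-\rho(s)Y_s\big)\md s-\int_{t\wedge\tau}^{T\wedge\tau}Z_s\,\md B_s,\quad t\les T<\infty,\\
&Y_\tau=\xi\quad\text{on }\{\tau<\infty\}.
\end{aligned}\right.
\end{equation}
In a solution, $Y$ is continuous and adapted, and $Z$ is progressively measurable with $\int_0^{T\wedge\tau}|Z_s|^2\md s<\infty$ a.s.\ for all $T$. Set $R(t)=\int_0^t\rho(s)\,\md s$ and $\Gamma_t=e^{-R(t)}$. We fix $L>0$ and assume throughout:
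\begin{itemize}
\item[\bf(A1)] $f$ is progressively measurable, uniformly Lipschitz and nonincreasing in $y$, and Lipschitz in $z$ with constant $L$.
\item[\bf(A2)] $|f(t,0,0)|\les h(t)$ for a deterministic $h$ with $H:=\sup_{t\ges0}\Gamma_t^{-1}\int_t^\infty\Gamma_sh(s)\,\md s<\infty$.
\item[\bf(A3)] $\rho:[0,\infty)\to[0,\infty)$ is continuous and $R(\infty)=\infty$.
\end{itemize}
These conditions hold in \cite{HW}, where $\rho\ges\rho_0>0$ and $h$ is an integrable function plus a constant.

\begin{definition}
A law $\mu$ on $[0,\infty)$ is \emph{admissible} for $(\rho,L)$ if \eqref{bsde} has a solution with $Y$ bounded from below by a constant, for every $f$ satisfying {\bf(A1)}--{\bf(A2)}, every stopping time $\tau$ and every $\cF_\tau$-measurable $\xi$ with law $\mu$.
\end{definition}

Brownian scaling replaces $(R(t),L)$ by $(R(t/L^2),1)$. We state the theorems for general $L$, but \emph{take $L=1$ in all proofs and auxiliary constructions}.

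For a continuous adapted process $Y$, let
$$
\|Y\|_\rho=\sup_{\gamma,\sigma}\E\big[M^\gamma_\sigma\Gamma_\sigma|Y_\sigma|\big],
$$
where $|\gamma|\les L$ and $\sigma\les\tau$ is a bounded stopping time. Let $\cC$ be the class of those $Y$ for which $\|(|Y|-K)^+\|_\rho\to0$ as $K\to\infty$. It contains the bounded processes. Taking $\gamma=0$ and first passage times gives
\begin{equation}\label{max}
\PP\Big(\sup_{t\les\tau}\Gamma_t|Y_t|>\lambda\Big)\les\|Y\|_\rho/\lambda.
\end{equation}

We begin by adapting the bounded theory of \cite{HW} to {\bf(A3)} and to the class $\cC$.

\begin{lemma}\label{bounded}
If $\xi$ is bounded, then \eqref{bsde} has a solution with $|Y|\les\|\xi\|_\infty+H$. If $Y^1,Y^2\in\cC$ are solutions with the same $f$ and $\tau$ and with terminal values $\xi^1,\xi^2$, then there is $\gamma$ such that, for all bounded stopping times $\sigma\les\tau$,
\begin{equation}\label{comp}
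M^\gamma_\sigma\Gamma_\sigma(Y^1_\sigma-Y^2_\sigma)^\pm\les\E\big[M^\gamma_\tau\Gamma_\tau(\xi^1-\xi^2)^\pm\one_{\{\tau<\infty\}}\,\big|\,\cF_\sigma\big].
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta Y=Y^1-Y^2$ and $\Delta Z=Z^1-Z^2$. Write the increment of $f$ in $z$ as $\gamma\cdot\Delta Z$ with $|\gamma|\les1$. By Tanaka's formula and monotonicity in $y$, the processes $M^\gamma\Gamma(\Delta Y)^\pm$ are local submartingales up to $\tau$. Apply this between $\sigma$ and localizing times $\sigma_j\uparrow T\wedge\tau$, where $T\ges\sigma$, and use
$$
(\Delta Y)^\pm\les(\Delta Y)^\pm\wedge2K+(|Y^1|-K)^++(|Y^2|-K)^+.
$$
The contribution of the last two terms tends to zero in $L^1$ as $K\to\infty$, uniformly in $j$ and $T$. In the first term we let $j\to\infty$ by dominated convergence. Its part on $\{\tau>T\}$ has expectation at most $2K\Gamma_T$. Letting $T\to\infty$ and then $K\to\infty$ proves \eqref{comp}.

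For bounded $\xi$, let $Y^T$ be the square integrable solution on $[0,T\wedge\tau]$ with terminal value $\xi\one_{\{\tau\les T\}}$; see \cite{PP,BDHPS}. The same linearization gives $|Y^T|\les\|\xi\|_\infty+H$ and
$$
|Y^{T'}_t-Y^T_t|\les(\|\xi\|_\infty+H)\Gamma_T/\Gamma_t,\qquad t\les T\wedge\tau,\quad T<T'.
$$
Any two solutions that are bounded up to a stopping time $\sigma\les k\wedge\tau$ satisfy the usual finite horizon estimate
\begin{equation}\label{L2}
\E\sup_{t\les\sigma}|\Delta Y_t|^2+\E\int_0^\sigma|\Delta Z_t|^2\md t\les C_k\,\E|\Delta Y_\sigma|^2.
\end{equation}
Hence $(Y^T,Z^T)$ converges to a solution as $T\to\infty$.
\end{proof}

We now introduce the stopping problem. Put
$$
X_t=W_t-\frac t2-R(t),\qquad N_t=e^{X_t}=\cE^1_t\Gamma_t,\qquad
J(\mu)=\sup\int_0^1N_\sigma^*(u)\mu^*(u)\,\md u.
$$
The supremum is over all real Brownian motions $W$, in any filtration, and all bounded stopping times $\sigma$. We write $J(\zeta)=J(\mu)$ if $\zeta$ has law $\mu$, and denote by $\mu_K$ the law of $(\zeta-K)^+$.

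\begin{proposition}\label{suff}
{\rm(i)} If $J(\mu)<\infty$, then $\mu$ is admissible.

{\rm(ii)} If $J(\mu_K)\to0$ as $K\to\infty$, then \eqref{bsde} has a unique solution with $Y\in\cC$ whenever $|\xi|$ has law $\mu$.

{\rm(iii)} Solutions in $\cC$ with the same $f$ and $\tau$ satisfy $\|Y^1-Y^2\|_\rho\les J(|\xi^1-\xi^2|)$.
\end{proposition}

\begin{proof}
We start with (iii). By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, on an enlarged space $\int_0^\sigma\gamma\,\md B=W_{\sigma'}$, where $W$ is a Brownian motion and $\sigma'=\int_0^\sigma|\gamma|^2\md t\les\sigma$ is a stopping time of the time-changed filtration. Since $R$ is nondecreasing, $M^\gamma_\sigma\Gamma_\sigma\les N_{\sigma'}$. Taking $\sigma=\tau\wedge T$ and letting $T\to\infty$, we get
$$
\E\big[M^\gamma_\tau\Gamma_\tau\zeta\one_{\{\tau<\infty\}}\big]\les J(\zeta)\qquad\text{for all }\gamma\text{ and all }\zeta\ges0.
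$$
Now multiply \eqref{comp} by $M^{\gamma'}_\sigma/M^\gamma_\sigma$ for an arbitrary $\gamma'$. Applying the last inequality to the process equal to $\gamma'$ before $\sigma$ and to $\gamma$ afterwards gives (iii).

For (i), let $Y^n$ be the bounded solution with terminal value $\xi\wedge n$. By \eqref{comp}, $Y^n$ increases to a process $Y\ges-H$. By (iii) and \eqref{max}, $Y$ is a.s.\ bounded on bounded time intervals. For $k\ges Y_0$, put $\sigma_k=\inf\{t:Y_t>k\}\wedge k\wedge\tau$. Then $-H\les Y^n\les k$ up to $\sigma_k$. By \eqref{L2} and dominated convergence, $(Y^n,Z^n)$ converges on $[0,\sigma_k]$ to a pair satisfying the equation. For each $T$, almost surely $\sigma_k\ges T\wedge\tau$ for large $k$. This proves (i).

For (ii), let $Y^n$ have terminal value $(-n)\vee(\xi\wedge n)$. Then $\|Y^m-Y^n\|_\rho\les J(\mu_n)$ for $m\ges n$. By \eqref{max}, a subsequence converges a.s., locally uniformly in time. Localizing as before, with the supremum of $|Y^n|$ along this subsequence, shows that the limit $Y$ gives a solution. Fatou's lemma yields $\|Y-Y^n\|_\rho\les J(\mu_n)$, so $Y\in\cC$. Uniqueness follows from (iii).
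\end{proof}

For lower bounds we take $W=B^1$. For $t\ges1$, let $\cG_t$ be generated by $W_s$, $1\les s\les t$. A \emph{rule} is a choice, by an independent lottery, among finitely many bounded stopping times $\sigma\ges1$ of $\{\cG_t\}$. Finite mixtures of rules are rules. Let $J_0(\mu)$ be the supremum of $\int_0^1N^*_\sigma\mu^*\,\md u$ over all rules.

\begin{proposition}\label{counter}
If $J_0(\mu)=\infty$, then there are an a.s.\ finite $\mathbb F$-stopping time $\tau$ and an $\cF_\tau$-measurable $\xi$ with law $\mu$ such that \eqref{bsde}, with $f(t,y,z)=Lz_1$, has no solution bounded from below. The bounded solutions with terminal values $\xi\wedge n$ satisfy $Y^n_0\to\infty$.
\end{proposition}

\begin{proof}
The bridge $(W_s-sW_1)_{s\les1}$ is $\cF_1$-measurable and independent of $(W_s)_{s\ges1}$. It carries a sequence of independent uniform variables, which we use for all lotteries. We thus obtain $\mathbb F$-stopping times $\sigma_n\ges1$ and $\cF_{\sigma_n}$-measurable uniform variables $U_n$ with $\E[N_{\sigma_n}\mu^*(U_n)]\ges2^n$. We also obtain an $\cF_1$-measurable index $\iota$, independent of all these and of $(W_s)_{s\ges1}$, with $\PP(\iota=n)=2^{-n}$. Put $\tau=\sigma_\iota$ and $\xi=\mu^*(U_\iota)$. Then $\xi$ has law $\mu$ and $\E[N_\tau\xi]=\infty$.

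For any solution, $NY$ is a local martingale up to $\tau$. If $Y\ges-K$ with $K\ges0$, then $N(Y+K)$ is a nonnegative local supermartingale. Hence $\E[N_\tau\xi]\les Y_0+K$, a contradiction. Finally, $\E N_T\to0$ gives $Y^n_0=\E[N_\tau(\xi\wedge n)]\to\infty$.
\end{proof}

For $\ell>0$ and integers $n\ges1$, define
\begin{equation}\label{psi}
\psi(\ell)=\min_{t\ges0}\Big\{R(t)+\frac12\big(\sqrt{2\ell}-L\sqrt t\big)^2\Big\},\qquad
a_n=e^{-\psi(n)}\mu^*(e^{-n}).
\end{equation}
These quantities are unchanged by the scaling to $L=1$. The sequence associated with $\mu_K$ is bounded by $(a_n)$ and vanishes on an initial segment whose length tends to infinity with $K$.

\begin{theorem}\label{general}
Let $\rho$ satisfy {\bf(A3)}. If $\sum_n na_n<\infty$, then $\mu$ is admissible and Proposition \ref{suff}{\rm(ii)} applies. If $\mu$ is admissible, then $a_n=O(\sqrt n)$.
\end{theorem}

\begin{proof}
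Let $\sigma$ be a bounded stopping time and $F$ an event with $\PP(F)=e^{-n}$. For $0<s\les2n$, H\"older's inequality with exponent $r=\sqrt{2n/s}$ gives
$$
\E[\cE^1_{\sigma\wedge s}\one_F]\les e^{(r-1)s/2-n(1-1/r)}=e^{-(\sqrt{2n}-\sqrt s)^2/2}.
$$
Let $s_j=j^2/(2n)$ for $0\les j\les2n$. The last exponent changes by at most $1$ between $s_{j-1}$ and $s_j$. Hence $\{s_{j-1}\les\sigma\les s_j\}$ contributes at most $e^{1-\psi(n)}$ to $\E[N_\sigma\one_F]$. The event $\{\sigma>2n\}$ contributes at most $\Gamma_{2n}\les e^{-\psi(n)}$. Since $N^*_\sigma$ is nonincreasing, it follows that
$$
\int_{e^{-n}}^{e^{1-n}}N^*_\sigma\mu^*\,\md u\les e\,\mu^*(e^{-n})\int_0^{e^{-n}}N^*_\sigma\,\md u\les Cna_n.
$$
Thus $J(\mu)\les C\sum na_n$. Applying this to $\mu$ and to $\mu_K$ proves the first assertion.

For large $n$, the minimum defining $\psi(n)$ is attained at some $t\in[1,2n]$. The event $F=\{W_t\ges\sqrt{2nt}\}$ has probability at most $e^{-n}$. Therefore
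$$
J_0(\mu)\ges\mu^*(e^{-n})\E[N_t\one_F]=\mu^*(e^{-n})\Gamma_t\,\overline{\mathcal N}(\sqrt{2n}-\sqrt t)\ges cn^{-1/2}a_n,
$$
and Proposition \ref{counter} gives the second assertion.
\end{proof}

\section{The Exact Test for Power-Type Discount Rates}

In this section we assume, in addition to {\bf(A3)}:
\begin{itemize}
\item[\bf(H)] $\rho(t)=\rho_\infty+\kappa t^{-\beta}$ for all large $t$, where $\rho_\infty\ges0$, $\kappa\in\mathbb R$ and $\beta\ne0$. If $\kappa=0$, we set $\beta=1$.
\end{itemize}
Put
$$
p=1+\frac{L^2}{2\rho_\infty}\in(1,\infty],\qquad q=1+\frac{2\rho_\infty}{L^2},\qquad v=\frac{2|\kappa|}{L},
$$
so that $1/p+1/q=1$. The constant $v$ is used only when $\beta=1/2$, and in that case it is invariant under the scaling to $L=1$. For $\beta>0$, split the positive integers into the blocks
$$
I_k=\begin{cases}\{n:2^{k-1}\les n<2^k\},&\beta\ges1/2,\\ \{n:k\les n^{1/2-\beta}<k+1\},&0<\beta<1/2,\end{cases}\qquad k\ges1.
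$$
Let $A_k$ be the $\ell^p$-norm of $(a_n)_{n\in I_k}$, with $a_n$ as in \eqref{psi}. Terms with $A_k=0$ are omitted from the series below.

\begin{theorem}\label{main}
Under {\bf(A3)} and {\bf(H)}, a law $\mu$ is admissible if and only if it passes the following test.
\begin{itemize}
\item[\rm(i)] For $\beta>1/2$: \ $(a_n)\in\ell^p$.
\item[\rm(ii)] For $\beta=1/2$:
\begin{align*}
&\sum_kA_k^p\exp\Big((p-1)v\sqrt{2p\log^+(1/A_k)}\Big)<\infty,&&\text{if }\rho_\infty>0,\\
&\sum_k\exp\Big(-\frac{(\log^+(K/A_k))^2}{2v^2}\Big)<\infty\ \text{ for some }K>0,&&\text{if }\rho_\infty=0.
\end{align*}
\item[\rm(iii)] For $0<\beta<1/2$: \ $\sum_kA_k<\infty$.
\item[\rm(iv)] For $\beta<0$: \ $\sum_na_n<\infty$.
\end{itemize}
If $\mu$ fails the test, the conclusion of Proposition \ref{counter} holds. If $\mu$ passes it, and either $\rho_\infty>0$ or $\beta<1/2$, then \eqref{bsde} has a unique solution with $Y\in\cC$ whenever $|\xi|$ has law $\mu$.
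\end{theorem}

The proof needs some identities and three lemmas. Set
$$
x(\ell)=\ell-\psi(\ell)=\max_{t\ges0}\big\{\sqrt{2\ell t}-t/2-R(t)\big\}.
$$
The function $\sqrt t\,(1+2\rho(t))$ tends to infinity and has a positive derivative for large $t$. So for large $\ell$ there is a unique maximizer $t_\ell$, which is smooth in $\ell$. With $\theta_\ell=1+2\rho(t_\ell)$, we have
$$
\theta_\ell^2t_\ell=2\ell,\qquad x(\ell)=\theta_\ell t_\ell-t_\ell/2-R(t_\ell),\qquad x'(\ell)=1/\theta_\ell\in(0,1].
$$
Let $D_n(s)=R(s)-R(t_n)-\rho(t_n)(s-t_n)$. Substitution gives, for all $s\ges0$,
\begin{gather}
X_s-x(n)=W_s-b_n(s),\qquad b_n(s):=\tfrac12\theta_n(s+t_n)+D_n(s),\label{bn}\\
\log\cE^{\theta_n}_s=n+\theta_n\big(X_s-x(n)+D_n(s)\big).\label{LR}
\end{gather}

In the three lemmas we assume $\beta>0$. Then $\md t_\ell/\md\ell\to2/q^2$ and
\begin{equation}\label{asym}
\eta_\ell:=\theta_\ell-q=2\kappa t_\ell^{-\beta},\qquad x'(\ell)=\frac1q+O(\ell^{-\beta}),\qquad\psi'(\ell)=\frac1p+O(\ell^{-\beta}).
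\end{equation}
Define
$$
\delta=\tfrac14\min\{\beta,\tfrac12\},\qquad s_n^\pm=t_n\pm n^{1/2+\delta},\qquad\varepsilon_n=e^{-n^\delta},\qquad
T_n=\inf\{s\ges s_n^-:X_s\ges x(n)\}\wedge s_n^+.
$$
We work with $n\ges n_0$, where $n_0$ is large and depends only on $\rho$. Since $\rho'(t)=O(t^{-1-\beta})$, we have $|D_n|\les1$ on $[s_n^-,s_n^+]$. The first lemma shows that the level $x(n)$ is essentially reached only in this window.

\begin{lemma}\label{cross}
For $n\ges n_0$ and $F\in\cG_{s_n^-}$,
\begin{gather}
\PP\big(X_s\ges x(n)\text{ for some }s\notin[s_n^-,s_n^+]\big)\les\varepsilon_ne^{-n},\label{out}\\
\PP\big(F\cap\{X_{T_n}\ges x(n)\}\big)\ges ce^{-n}\big(\PP^{\theta_n}(F)-\varepsilon_n\big).\label{in}
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $n$ from $t_n,\theta_n,b_n,D_n$. We have $|D(s)|\les Ct^{-1-\beta}(s-t)^2$ on $[t/2,2t]$, and $|D(s)|\les Ct^{-\beta}(s-t)$ for $s>2t$. For $s<t/2$ we have $|D(s)|\les\int_0^t|\rho(r)-\rho(t)|\,\md r=o(t)$. Thus $|D(s)|\les o(1)(s-t)^2/(s+t)$, uniformly in $s\ges0$. Since $\theta\ges1$, it follows that
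$$
0<b(s)\les C(s+t),\qquad b(s)^2\ges2ns+\tfrac15(s-t)^2.
$$
The function $b$ is increasing, with bounded derivative $\frac12+\rho$. Hence $b(j-1)^2\ges b(j)^2-C(j+t)$ for integers $j\ges1$. Moreover, $(j+t)/j\les3+4(j-t)^2/(jt)$. Therefore
$$
\PP\big(W_s\ges b(s)\text{ for some }s\in[j-1,j]\big)\les e^{-b(j-1)^2/(2j)}\les Ce^{-n-(j-t)^2/(20j)}.
$$
We sum over $|j-t|\ges n^{1/2+\delta}-1$. In this range $|j-t|/j\ges cn^{\delta-1/2}$, so the sum is at most $C\sqrt n\,e^{-n-cn^{2\delta}}$. This proves \eqref{out}.

Under $\PP^\theta$, by \eqref{bn}, the variable $X_{s_n^\pm}-x(n)$ is Gaussian with mean $\pm\frac12\theta n^{1/2+\delta}+O(1)$ and variance $O(n)$. So $X_{s_n^-}<x(n)<X_{s_n^+}$, and hence $X_{T_n}=x(n)$, with $\PP^\theta$-probability at least $1-\varepsilon_n$. On $\{X_{T_n}=x(n)\}$, \eqref{LR} gives $\cE^\theta_{T_n}\les Ce^n$. Changing the measure at $T_n$ yields \eqref{in}.
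\end{proof}

Next we describe how one stopping time can share its probability among the blocks. Let $\cW$ be the set of sequences $w_k\ges0$ with $\sum_kw_k\les1$. On $[0,1]$, define
$$
g(w)=\begin{cases}w,&\beta>1/2,\\ \int_0^w e^{v\sqrt{2\log(1/u)}}\,\md u,&\beta=1/2,\\ 1,&0<\beta<1/2.\end{cases}
$$
This function is concave and nondecreasing, and $g(w)\ges w$. For $\beta=1/2$, subadditivity of the square root gives
\begin{equation}\label{g0}
g_0(w)\les g(w)\les Cg_0(w),\qquad g_0(w):=we^{v\sqrt{2\log(1/w)}}.
\end{equation}
We write $\wt W_s=W_s-qs$, which is a Brownian motion under $\PP^q$. Note that
\begin{equation}\label{tilt}
\cE^{\theta_n}_s=\cE^q_s\exp\big(\eta_n\wt W_s-\eta_n^2s/2\big).
\end{equation}

We shall use two Gaussian inequalities. By the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}, the supremum $O$ of an a.s.\ bounded, separable, centered Gaussian process with variances at most $1$ has a finite mean, and $\PP(O>\E O+r)\les e^{-r^2/2}$ for $r>0$. By Gebelein's inequality \cite{Geb}, if $G_1,G_2$ are jointly Gaussian with correlation $r$, then any square integrable functions of $G_1$ and of $G_2$ have correlation at most $|r|$.

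\begin{lemma}\label{upper}
Let $\sigma$ be a bounded stopping time, as in the definition of $J$. Let $\nu$ be the largest integer $n\ges n_0$ with $x(n)\les X_\sigma$, and let $\nu=0$ if there is none. Then there is $w\in\cW$ such that
$$
\pi_k:=\E\big[e^\nu\one_{\{\nu\in I_k\}}\big]\les Cg(w_k),\qquad k\ges1,
$$
where $C$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Let $\Omega_1=\{\nu\ges n_0,\ s_\nu^-\les\sigma\les s_\nu^+\}$. By \eqref{out}, the complement of $\Omega_1$ contributes at most $w_k':=\sum_{n\in I_k,\,n\ges n_0}\varepsilon_n$ to $\pi_k$. Here $w'\in\cW$ if $n_0$ is large. Since
$$
w_k'+g(w_k)\les2g\big((w_k+w_k')/2\big),
$$
it suffices to treat the contribution $\pi_k^1$ of $\Omega_1$. On $\Omega_1$ we have $0\les X_\sigma-x(\nu)\les1$, and \eqref{LR} gives $e^\nu\les C\cE^{\theta_\nu}_\sigma$.

\step{Case 1: $\beta>1/2$.} On $\Omega_1$ we have $\sigma\ges1$ and $|\eta_\nu|\les C\sigma^{-\beta}$. If $\sigma\les T$, then \eqref{tilt} gives
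$$
\sum_k\pi^1_k\les C\,\E^{\PP^q}\exp\Big(C\sup_{1\les s\les T}s^{-\beta}|\wt W_s|\Big).
$$
By the law of the iterated logarithm and the Borell--TIS inequality, this is at most a constant $C'$ independent of $T$. Take $w_k=\pi_k^1/C'$.

\step{Case 2: $\beta=1/2$.} On $\Omega_1\cap\{\nu=n\}$, \eqref{bn} gives
$$
\wt W_\sigma=\eta_n\sigma+\tfrac12\theta_n(t_n-\sigma)+O(1)=O(n^{1/2+\delta}).
$$
Also $|t_n^{-1/2}-\sigma^{-1/2}|=O(n^{\delta-1})$ and $\delta=1/8$. Hence $|\eta_n\wt W_\sigma|\les v|\wt W_\sigma|/\sqrt\sigma+C$. If $n\in I_k$, then $\sigma\in[c2^k,C2^k]$. Let $O_k$ be the supremum of $|\wt W_s|/\sqrt s$ over this interval. By scaling, its law under $\PP^q$ does not depend on $k$. By the Borell--TIS inequality, its upper $u$-quantile is at most $C+\sqrt{2\log(1/u)}$. Take $w_k=\PP^q(\nu\in I_k)$. Then \eqref{tilt} and the Hardy--Littlewood inequality give
$$
\pi_k^1\les C\,\E^{\PP^q}\big[e^{vO_k}\one_{\{\nu\in I_k\}}\big]\les Cg(w_k).
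$$

\step{Case 3: $0<\beta<1/2$.} Let $\theta',\theta''$ be the extreme values of $\theta_n$ for $n\in I_k$, $n\ges n_0$. The block has length of order $n^{1/2+\beta}$, and $|\md\theta_\ell/\md\ell|$ is of order $\ell^{-1-\beta}$. Hence $(\theta'-\theta'')^2\sigma\les C$ on $\Omega_1\cap\{\nu\in I_k\}$. For $\theta=\lambda\theta'+(1-\lambda)\theta''$ with $0\les\lambda\les1$, we have
$$
\cE^\theta_s=(\cE^{\theta'}_s)^\lambda(\cE^{\theta''}_s)^{1-\lambda}e^{\lambda(1-\lambda)(\theta'-\theta'')^2s/2}.
$$
Thus $\pi^1_k\les C\,\E[\cE^{\theta'}_\sigma+\cE^{\theta''}_\sigma]=2C$.
\end{proof}

The converse is the main construction.

\begin{lemma}\label{lower}
There are $c_1>0$ and $k_0\ges2$ with the following property. For every $w\in\cW$, every $K\ges k_0$ and all integers $n_k\in I_{k-1}\cup I_k$, there is a rule $\sigma$ such that
$$
\PP\big(X_\sigma\ges x(n_k)\big)\ges c_1g(w_k)e^{-n_k},\qquad k_0\les k\les K.
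$$
\end{lemma}

\begin{proof}
If $\beta>1/2$, choose $T_{n_k}$ with probability at least $w_k$, and apply \eqref{in} with $F=\Omega$.

Let $\beta\les1/2$ and fix a large integer $m$, depending only on $\rho$. It suffices to treat the indices $k$ in one residue class modulo $m$, because the $m$ rules can then be mixed with equal weights. Write $s_k=s^-_{n_k}$. These times increase along the class. We shall choose events $E_k\in\cG_{s_k}$ and set
$$
F_k=E_k\setminus\bigcup_{j<k}E_j,
$$
where $j\ges k_0$ runs through the same class. Let $\sigma=T_{n_k}$ on $F_k$, and $\sigma=\max_ks^+_{n_k}$ elsewhere. This is a bounded stopping time of $\{\cG_t\}$. By \eqref{in}, it remains to arrange that
\begin{equation}\label{goal}
\PP^{\theta_{n_k}}(F_k)-\varepsilon_{n_k}\ges cg(w_k).
\end{equation}

\step{Case 1: $0<\beta<1/2$.} Let $E_k=\{\operatorname{sgn}(\kappa)(W_{s_k}-\theta_{n_k}s_k)\ges0\}$, so that $\PP^{\theta_{n_k}}(E_k)=1/2$. For $j<k$ in the class, we have $n_k/n_j\ges1+c(k-j)/j$. By \eqref{asym},
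$$
\operatorname{sgn}(\kappa)(\theta_{n_j}-\theta_{n_k})\sqrt{s_j}\ges c\,n_j^{1/2-\beta}\min\{1,(k-j)/j\}\ges c\min\{j,k-j\}.
$$
Consequently, if $k_0$ and $m$ are large,
$$
\sum_{j<k}\PP^{\theta_{n_k}}(E_j)\les\sum_{j\ges k_0}e^{-cj^2}+\sum_{i\ges m}e^{-ci^2}\les\frac14.
$$
Thus $\PP^{\theta_{n_k}}(F_k)\ges1/4$, and \eqref{goal} follows.

\step{Case 2: $\beta=1/2$.} First regularize $w$ by setting $\bar w_k=\frac1{40}\sum_{i=1}^k2^{(i-k)/2}(w_i+i^{-2})$. Then
$$
\sum_k\bar w_k\les\frac14,\qquad\bar w_k\ges\frac{w_k+k^{-2}}{40},\qquad\bar w_j\les2^{(k-j)/2}\bar w_k\quad(j<k).
$$
Under $\PP^q$, the variables $G_k=\operatorname{sgn}(\kappa)\wt W_{s_k}/\sqrt{s_k}$ are standard normal. For $j<k$, their correlation is $\sqrt{s_j/s_k}\les C2^{-(k-j)/2}$. Let $E_k=\{G_k\ges u_k\}$, where $\overline{\mathcal N}(u_k)=\bar w_k$. Gebelein's inequality gives
$$
\PP^q(E_j\cap E_k)\les\bar w_j\bar w_k+C2^{-(k-j)/2}\sqrt{\bar w_j\bar w_k}\les\bar w_k\big(\bar w_j+C2^{-(k-j)/4}\big).
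$$
Hence $\PP^q(F_k)\ges\bar w_k/2$ if $m$ is large.

By \eqref{tilt}, the density of $\PP^{\theta_{n_k}}$ with respect to $\PP^q$ at time $s_k$ is $\exp(v_kG_k-v_k^2/2)$, where
$$
v_k=v\sqrt{s_k/t_{n_k}}=v-O(n_k^{\delta-1/2}).
$$
The Gaussian tail bounds give $u_k=\sqrt{2\log(1/\bar w_k)}+O(1)=O(\sqrt{\log k})$. So $v_ku_k\ges v\sqrt{2\log(1/\bar w_k)}-C$. By \eqref{g0} and the concavity of $g$,
$$
\PP^{\theta_{n_k}}(F_k)\ges cg(\bar w_k)\ges c\max\{g(w_k),k^{-2}\}.
$$
Since $\varepsilon_{n_k}=o(k^{-2})$, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Steps 1--3 we assume $\beta>0$ and consider
$$
S(a)=\sup_{w\in\cW}\sum_kA_k\,g(w_k)^{1/q}.
$$
Note that $\|a\|_\infty\les S(a)$.

\step{Step 1.} We prove that
\begin{equation}\label{JS}
J(\mu)\les CS(a).
\end{equation}
Take $\sigma,\nu,\pi_k$ as in Lemma \ref{upper}. On an enlarged space, write $\int_0^1N_\sigma^*\mu^*\,\md u=\E[N_\sigma\mu^*(U)]$ with $U$ uniform, and let $\chi=\lceil\log(1/U)\rceil$. Then $\PP(\chi=m)\les e^{1-m}$, and Lemma \ref{upper} gives $\PP(\nu=n)\les Ce^{-n}$. The event $\{\nu=0\}$ contributes at most $C\sum_me^{-x(m)}a_m\les C\|a\|_\infty$. On $\{\nu=n,\chi=m\}$ with $n\ges n_0$, we have
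$$
N_\sigma\mu^*(U)\les e^{1+x(n)+\psi(m)}a_m.
$$
We divide the pairs $(n,m)$ into three groups and use \eqref{asym} in each.

The pairs with $m>n+n^\delta$ contribute at most $C\|a\|_\infty\sum e^{x(n)-x(m)}\les C\|a\|_\infty$.

If $p<\infty$, the pairs with $m<n-n^\delta$ contribute at most $C\|a\|_\infty\sum e^{\psi(m)-\psi(n)}\les C\|a\|_\infty$. If $p=\infty$, we use instead $e^{\psi(m)}a_m\les e^{\psi(n)}a_n$. Their contribution is then at most $e\sum_kA_k\pi_k\les CS(a)$, since $q=1$.

If $|m-n|\les n^\delta$, then $x(n)+\psi(m)=n/q+m/p+O(1)$. Moreover, $n\in I_k$ implies $m\in I_{k-1}\cup I_k\cup I_{k+1}$. By H\"older's inequality on $\{\nu\in I_k\}$, these pairs contribute at most
$$
C\sum_k\pi_k^{1/q}(A_{k-1}+A_k+A_{k+1})\les CS(a),
$$
where $A_0=0$. This proves \eqref{JS}.

\step{Step 2.} We prove that $S(a)=\infty$ implies $J_0(\mu)=\infty$. The rule $T_n$ and \eqref{in} give $J_0(\mu)\ges ca_n$ for $n\ges n_0$. So we may assume that $a$ is bounded. We may also assume that $c_1g(1)\les1$ in Lemma \ref{lower}.

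Fix $w\in\cW$ and $K$. For $k_0\les k\les K$, duality between $\ell^p$ and $\ell^q$ gives a probability vector $(\lambda_i)_{i\in I_k}$ with $\sum_{i\in I_k}a_i\lambda_i^{1/q}=A_k$. For $i\in I_k$, put $z_i=c_1\lambda_ig(w_k)\les1$. Call $i$ \emph{heavy} if $z_i\ges i^{-2q}$. Let
$$
n(i)=i-\lceil\log(1/z_i)\rceil\ \text{ if $i$ is heavy},\qquad n(i)=i\ \text{ otherwise}.
$$
Since $i-n(i)=O(\log i)$, we have $n(i)\in I_{k-1}\cup I_k$ after increasing $k_0$.

Draw the indices $i_k\in I_k$ independently, with probabilities $\lambda_i$. Then follow the rule of Lemma \ref{lower} for $n_k=n(i_k)$. The resulting rule $\sigma$ satisfies, for every heavy $i$,
$$
\PP\big(X_\sigma\ges x(n(i))\big)\ges z_ie^{-n(i)}\ges e^{-i}.
$$
Hence $N^*_\sigma\ges e^{x(n(i))}$ on $(0,e^{-i})$. By \eqref{asym},
$$
\int_{e^{-i-1}}^{e^{-i}}N^*_\sigma\mu^*\,\md u\ges ca_ie^{x(n(i))-x(i)}\ges ca_iz_i^{1/q}.
$$
If $i$ is not heavy, then $a_iz_i^{1/q}\les\|a\|_\infty i^{-2}$. Summing over $i$, we obtain
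$$
J_0(\mu)\ges c\sum_{k=k_0}^KA_k\,g(w_k)^{1/q}-C\|a\|_\infty.
$$
Taking the supremum over $w$ and $K$ completes this step.

\step{Step 3.} By Steps 1 and 2 and Propositions \ref{suff} and \ref{counter}, $\mu$ is admissible exactly when $S(a)<\infty$. In case (i), $S(a)=\|a\|_{\ell^p}$. In case (iii), $S(a)=\sum_kA_k$.

In case (ii), concavity shows that the set of $w\in[0,1]$ with $w\les Ag(w)^{1/q}$ is an interval $[0,\phi(A)]$. If $\phi(A)<1$, equality holds at its right endpoint, and so
\begin{equation}\label{young}
Ag(w)^{1/q}\les w+\phi(A),\qquad0\les w\les1.
\end{equation}
Thus $S(a)<\infty$ if $\sum_k\phi(A_k/K)<\infty$ for some $K$. If this series diverges, we can choose $w_k\les\phi(A_k/K)$ with $\sum_kw_k=1$, and then $S(a)\ges K$. So $S(a)$ is finite exactly when the series converges for some $K$.

By \eqref{g0}, replacing $g$ by $g_0$ in the definition of $\phi$ only changes $K$. With $w=e^{-u^2/2}$ and $u\ges0$, the inequality $w\les Ag_0(w)^{1/q}$ reads
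$$
\frac{u^2}{2p}+\frac{vu}{q}\ges\log\frac1A.
$$
For $p=\infty$, the largest such $w$ is $\exp\big(-(\log^+(1/A))^2/(2v^2)\big)$. For $p<\infty$ and $A\les1$, equality holds when
$$
u^2/2=p\log(1/A)-(p-1)vu,\qquad u=\sqrt{2p\log(1/A)}+O(1).
$$
The largest $w$ is then comparable to $A^p\exp\big((p-1)v\sqrt{2p\log(1/A)}\big)$, and convergence of the series does not depend on $K$. This proves (ii).

If $p<\infty$ or $\beta<1/2$, then $S\big((a_n\one_{\{n\ges j\}})_n\big)\to0$ as $j\to\infty$ whenever the test holds. This is clear in cases (i) and (iii). In case (ii), \eqref{young} with $A=A_k/K$ bounds the upper limit by $K$, for every $K>0$. By \eqref{JS}, Proposition \ref{suff}(ii) applies.

\step{Step 4.} Let $\beta<0$, so that $\kappa>0$. For large $n$ we have $\rho\les\rho(t_n)$ before $t_n$ and $\rho\ges\rho(t_n)$ afterwards. Hence $D_n\ges0$. By \eqref{LR} and the maximal inequality for $\cE^{\theta_n}$,
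$$
\PP\Big(\sup_sX_s>x(n)\Big)\les e^{-n}.
$$
So $N^*_\sigma(e^{-n})\les e^{x(n)}$ for every $\sigma$ and all large $n$. Integrating over the intervals $[e^{-n},e^{1-n})$ gives $J(\mu)\les C\sum_na_n$. If this series converges, parts (i) and (ii) of Proposition \ref{suff} both apply.

Conversely, \eqref{bn} gives
$$
\PP\big(X_{t_n}\ges x(n)-1\big)=\overline{\mathcal N}\big(\sqrt{2n}-t_n^{-1/2}\big)\ges cn^{-1/2}e^{-n+\theta_n}\ges n^2e^{-n}
$$
for $n\ges n_0$, because $\theta_n$ grows like a positive power of $n$. Let $\sigma$ equal $t_n$ with probability at least $n^{-2}$, for $n_0\les n\les K$. Then $N^*_\sigma\ges e^{x(n)-1}$ on $(0,e^{-n})$ for these $n$. Integrating over $(e^{-n-1},e^{-n})$ and letting $K\to\infty$ gives $J_0(\mu)\ges c\sum_{n\ges n_0}a_n$. Proposition \ref{counter} finishes the proof.
\end{proof}

\begin{remark}\label{perturb}
Adding a bounded function to $R$ changes $J$, $J_0$ and $a_n$ only by bounded factors. Theorem \ref{main} and the corollaries below therefore extend to all rates satisfying {\bf(A3)} whose primitives stay within a constant of one allowed by {\bf(H)}. Examples are $\kappa/(1+t)$ and periodic rates with positive mean.
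\end{remark}

For instance, let $0<\beta\les1/2$ and let $a_n$ be of order $n^{-\alpha}$. Then $\mu$ is admissible exactly when $\alpha>1/p+(1/2-\beta)/q$. In this range of $\beta$, a condition of the type used in \cite{HT,FH} cannot be both necessary and sufficient.

\begin{corollary}\label{orlicz}
Assume {\bf(A3)} and {\bf(H)} with $\kappa\ne0$ and $0<\beta\les1/2$. There is no nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ such that the admissible laws are exactly those satisfying
\begin{equation}\label{Orl}
\int\Phi(y/K)\,\mu(\md y)<\infty\quad\text{for some }K>0.
\end{equation}
\end{corollary}

\begin{proof}
Suppose that every admissible law satisfies \eqref{Orl}. Let $U$ be uniform and $\zeta_n=e^{\psi(n)}\one_{\{U<e^{-n}\}}$. The sequence \eqref{psi} of $\zeta_n$ is $a_m=e^{\psi(n)-\psi(m)}\one_{\{m>n\}}$. If $p<\infty$, it decays geometrically in $m-n$. If $p=\infty$, then $\psi'(\ell)\ges c\ell^{-\beta}$, so $\psi$ increases by at least $1$ across each block of large index. In both cases $\sum_kA_k\les C$. By \eqref{JS}, $J(\zeta_n)\les C$ for $n\ges n_0$.

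We claim that $\sup_ne^{-n}\Phi(e^{\psi(n)}/K)<\infty$ for some $K$. Otherwise there are $n_j\uparrow\infty$ with $e^{-n_j}\Phi(4^{-j}e^{\psi(n_j)})\ges j$. The variable $\zeta=\sum_j2^{-j}\zeta_{n_j}$ then violates \eqref{Orl}. But $\zeta^*=\sum_j2^{-j}\zeta_{n_j}^*$, so $J(\zeta)<\infty$ and its law is admissible. This proves the claim.

For large $k$, put $n_k=\min I_k$ and $w_k=1/(k\log^2k)$. Let $\mu$ have mass $w_ke^{-n_k}$ at $e^{\psi(n_k)}$, and the remaining mass at $0$. By the claim, $\mu$ satisfies \eqref{Orl}. The index $m_k=n_k+\lceil\log(1/w_k)\rceil+1$ lies in $I_k$, and \eqref{asym} gives
$$
A_k\ges a_{m_k}\ges e^{\psi(n_k)-\psi(m_k)}\ges cw_k^{1/p}.
$$
Hence $S(a)\ges c\sum_kw_k\big(g(w_k)/w_k\big)^{1/q}$. This series diverges, since $g(w_k)/w_k$ grows faster than every power of $\log k$. Thus $\mu$ is not admissible.
\end{proof}

For $\beta=1$, the test does reduce to a moment condition.

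\begin{corollary}\label{hyper}
Assume {\bf(A3)}, let $\rho(t)=\rho_\infty+\kappa/(1+t)$ for large $t$, and let $\xi\ges0$ have law $\mu$.
\begin{itemize}
\item[\rm(i)] If $\rho_\infty=0$, then $\mu$ is admissible if and only if $\E\exp(\varepsilon\xi^{1/\kappa})<\infty$ for some $\varepsilon>0$.
\item[\rm(ii)] If $\rho_\infty>0$, then $\mu$ is admissible if and only if $\E\big[\xi^p(\log(e+\xi))^{-\kappa p}\big]<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
By Remark \ref{perturb}, we may replace $1+t$ by $t$. Scaling to $L=1$ does not change $\kappa$. We have $\theta_\ell=q+\kappa q^2/\ell+O(\ell^{-2})$ and $\psi'(\ell)=1-1/\theta_\ell$. Hence
$$
\psi(\ell)=\ell/p+\kappa\log\ell+O(1).
$$
Write $y_n=\mu^*(e^{-n})$. For $p=\infty$ the test says that $y_n=O(n^\kappa)$, which proves (i).

For $p<\infty$ it says that $\sum e^{-n}n^{-\kappa p}y_n^p<\infty$. The moment in (ii) is finite exactly when $\sum e^{-n}(\log(e+y_n))^{-\kappa p}y_n^p<\infty$. In both series the terms with $y_n\les e^{n/(2p)}$ are summable, and convergence of either forces $y_n\les e^{2n}$ for large $n$. The remaining terms of the two series are comparable.
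\end{proof}

We end with the constant rate, which decides what can be deduced from the lower bound $\rho\ges\rho_0$ alone.

\begin{corollary}
Let $\rho_0>0$ and $p_0=1+L^2/(2\rho_0)$. Under {\bf(A1)}--{\bf(A3)} with $\rho\ges\rho_0$, and without {\bf(H)}, equation \eqref{bsde} has a unique solution with $Y\in\cC$ for every stopping time $\tau$ and every $\xi\in L^{p_0}(\cF_\tau)$. Moreover,
$$
\|Y^1-Y^2\|_\rho\les\|\xi^1-\xi^2\|_{L^{p_0}}.
$$
If $\rho\equiv\rho_0$, the conclusion of Proposition \ref{counter} holds for every law with an infinite moment of order $p_0$.
\end{corollary}

\begin{proof}
With $L=1$, the exponent conjugate to $p_0$ is $q_0=1+2\rho_0$, and $N^{q_0}\les\cE^{q_0}$. H\"older's inequality gives $J(\zeta)\les\|\zeta\|_{L^{p_0}}$, so Proposition \ref{suff} applies. The last assertion follows from Theorem \ref{main} and Corollary \ref{hyper}(ii) with $\kappa=0$.
\end{proof}

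\end{document}
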